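# How Many Moments Does a Learning Trajectory Need? Sharp Resolution and Separation Horizons for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Two SGD systems whose noise laws share $k$ moments can assign almost opposite probabilities to a boundary crossing. The known theorem to this effect does not say how far apart the trajectories can be or how long they take to separate. We answer both questions. For scalar quadratic SGD with noise in $[-1,1]$, step size $\eta$ and horizon $H$, the largest disagreement on a 1-Lipschitz path observable left by $k\ge2$ matching moments is of order $\min\{1,\eta\log(2H)/k\}$, with absolute constants on both sides. Separating a boundary crossing by a fixed margin takes $\exp(\Theta(k/\eta))$ steps, and finite datasets achieve this at every step size $\eta\le1$. The upper bounds extend to all smooth convex scalar objectives with additive noise. They come from a new strong approximation theorem: two random walks whose independent bounded increments share $k$ moments can be coupled within $O((\log n)/k)$ for $n$ steps. This gains a factor $k$ over the Komlós–Major–Tusnády–Sakhanenko bound and is optimal jointly in $n$ and $k$.

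## 1 Introduction

How much of a learner's future is fixed by finitely many moments of its noise? Anonymous (2026, Theorem 2) shows that no finite number fixes all of it. For each $k$, that paper gives two quadratic SGD systems with step size $3/4$ and $k$ matching moments whose probabilities of crossing the level $1/2$ differ by almost one. It leaves the growth of the horizon with $k$ unspecified.

To use a moment summary, one needs the size of what it misses. Two classical tools give upper bounds for Lipschitz observables. Replacing one draw at a time and applying Jackson's approximation theorem gives $O(\eta H/k)$, which is useless over long horizons. Coupling both systems to the same Gaussian walk gives $O(\eta\log 2H)$, which gains nothing from moments beyond the second (Komlós et al., 1975; 1976; Sakhanenko, 1984).

We show that the factor $1/k$ and the logarithmic dependence on $H$ hold together, and that their product is the true rate. Our contributions are:

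1. **The resolution of $k$ moments is $\eta\log(2H)/k$.** We determine the worst-case ambiguity of a complete trajectory up to absolute constants, for all $k\ge2$, $\eta\le1$ and $H\ge1$ (Section 2).

2. **Separation takes exponential time.** We extend finite-order nonidentification to every step size, add a margin between the two trajectories, and bound the required horizon from both sides (Section 2.1).

3. **Matching $k$ moments improves strong approximation by a factor $k$.** The coupling needs no smoothness, no lower bound on variances and no identical distribution (Section 3).

## 2 How much of a trajectory do $k$ moments determine?

**Which systems are compared?** Consider SGD on $\ell_z(\theta)=\frac12(\theta-z)^2$, the model used by Anonymous (2026):

$$\theta_t=(1-\eta)\theta_{t-1}+\eta Z_t,\qquad \theta_0=0,\qquad 0<\eta\le1. \tag{1}$$

The $Z_t$ are IID, and we fix the scale by requiring $|Z_t|\le1$. Write $\rho\equiv_k\sigma$ when two laws have equal moments through degree $k$. Since (1) is linear, such laws agree on every polynomial of the trajectory of total degree at most $k$. For $k\ge2$ they also have the same population objective.

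Throughout, $\|\cdot\|$ is the maximum norm on paths. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**What can the summary miss?** For $\theta=(\theta_1,\dots,\theta_H)$, define the *trajectory ambiguity*

$$\Omega_k(\eta,H)=\sup_{\rho\equiv_k\sigma}\ \sup_{\Phi}\ \big|\mathbb E_\rho\Phi(\theta)-\mathbb E_\sigma\Phi(\theta)\big|,$$

where the laws are on $[-1,1]$ and $\Phi$ is 1-Lipschitz for $\|\cdot\|$. This is a path version of the one-update predictive ambiguity of Anonymous (2026). It covers running maxima, time averages and distances to arbitrary sets of paths.

**Theorem 1 (Sharp trajectory resolution).** *For all $k\ge2$, $\eta\in(0,1]$ and $H\ge1$,*

$$c\min\Big\{1,\frac{\eta\log(2H)}k\Big\}\le\Omega_k(\eta,H)\le C\min\Big\{1,\frac{\eta\log(2H)}k\Big\}. \tag{2}$$

For $\delta$ below an absolute constant, the least order $k\ge2$ that determines every such observable within $\delta$ is therefore $\Theta(1+\eta\log(2H)/\delta)$.

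### 2.1 How long does separation take?

**Why is a margin needed?** Without one, a single step suffices. Take $\eta=3/4$. Put mass $1-\epsilon/2$ at $2/3$ and spread the rest over $k+1$ smaller points. Move the large atom slightly to the left, and restore the moments by solving a Vandermonde system for the other weights. The probabilities of $\{\theta_1\ge1/2\}$ then differ by more than $1-\epsilon$, although the two laws are arbitrarily close.

We therefore ask that one learner reach a level $\gamma$ while the other never exceeds zero. For a set $A$ of paths, let $A^\gamma$ be its open $\gamma$-neighborhood.

**Theorem 2 (Separation horizon).** *Let $k\ge2$, $\eta\in(0,1]$ and $\gamma,\epsilon\in(0,1/2]$.*

*(a) If $H\ge\eta^{-1}\epsilon^{-C}e^{Ck\gamma/\eta}$, there are finite empirical laws $\rho\equiv_k\sigma$ with a common support in $[-1,1]$ such that*

$$\mathbb P_\rho\Big(\max_{t\le H}\theta_t\ge\gamma\Big)>1-\epsilon,\qquad \mathbb P_\sigma\Big(\max_{t\le H}\theta_t>0\Big)<\epsilon. \tag{3}$$

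*(b) If $3H\le e^{ck\gamma/\eta}$, then for all $\rho\equiv_k\sigma$ on $[-1,1]$ and all Borel sets $A\subset\mathbb R^H$,*

$$\mathbb P_\rho(\theta\in A)\le\mathbb P_\sigma(\theta\in A^\gamma)+e^{-ck\gamma/\eta}. \tag{4}$$

Let $H_*$ be the least horizon at which (3) is achievable with $\epsilon=1/4$. The two parts give

$$\tfrac13e^{ck\gamma/\eta}\le H_*\le C\eta^{-1}e^{Ck\gamma/\eta}.$$

For a fixed margin, $\log(3H_*)=\Theta(k/\eta)$. The case $\eta=3/4$, $\gamma=1/2$ recovers the nonidentification theorem of Anonymous (2026) at horizon $\epsilon^{-C}e^{Ck}$. Part (b) shows that no other dataset or path event achieves that margin in time subexponential in $k$.

The construction gives one law a rare positive draw and cancels its first $k$ moments using mostly nonpositive draws. For $r\le k$, hiding a draw of size $r/k$ costs a factor $e^{O(r)}$ in probability. Larger displacements come from clusters of such draws. Appendix D gives the details.

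## 3 From matching moments to matching paths

The upper bounds rest on a statement about sums that does not involve SGD.

**Theorem 3 (Moment-matched strong approximation).** *Let $k\ge2$ and let $\rho_j\equiv_k\sigma_j$, $1\le j\le n$, be laws on $[-1,1]$. For every $L\ge\log(3n)$ there is a coupling of $Z\sim\bigotimes_j\rho_j$ and $Z'\sim\bigotimes_j\sigma_j$ such that*

$$\Delta=\max_{t\le n}\Big|\sum_{j\le t}(Z_j-Z_j')\Big|\qquad\text{satisfies}\qquad \mathbb E(k\Delta-CL)_+\le e^{-L}. \tag{5}$$

*In particular, some coupling has $\mathbb E\Delta\le C\log(2n)/k$. Conversely, for every $n$ and $k\ge2$ there is an IID example in which every coupling has $\mathbb E\Delta\ge c\log(2n)/k$.*

Thus matching order $\log n$ moments keeps two walks within bounded distance for $n$ steps, with high probability.

**Where does the factor $1/k$ come from?** A Gaussian walk cannot serve as the intermediary, because neither walk need be that close to one. We instead write $(\rho_j,\sigma_j)$ as a mixture of pairs of two-point laws with equal means and variances. Pairs of diameter $O(1/k)$ can be made Gaussian at cost $O(L/k)$. The wider pairs may carry most of the probability, but their third-moment discrepancy is controlled by the variance of the narrow pairs, with an exponential gain in the diameter (Appendix A). A flow on path space then uses the Gaussian noise of the narrow pairs to absorb that discrepancy (Appendix B).

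**Does the objective have to be quadratic?** For the upper bounds, convexity is enough.

**Proposition 1 (Convex trajectory coupling).** *Let $f:\mathbb R\to\mathbb R$ be convex with 1-Lipschitz derivative, and let $0<\eta_t\le\eta\le1$ be deterministic. From a common initial point, run*

$$\theta_t=\theta_{t-1}-\eta_t\big(f'(\theta_{t-1})-Z_t\big)$$

*with independent $Z_t\sim\rho_t$, and define $\theta'$ likewise with independent $Z'_t\sim\sigma_t$. Suppose $\rho_t\equiv_k\sigma_t$ on $[-1,1]$ with $k\ge2$. For every $L\ge\log(3H)$ there is a coupling with*

$$\mathbb E\|\theta-\theta'\|\le \frac{C\eta L}k,\qquad \mathbb P\Big(\|\theta-\theta'\|\ge \frac{C\eta L}k\Big)\le e^{-L}.$$

Consequently, (4) and the bound $C\eta\log(2H)/k$ hold for all these learners (Appendix C).

## 4 Related work

The closest work is Anonymous (2026), from which we take the question, the model, and the idea of forcing a crossing with a rare draw. Its trajectory bound adds one approximation residual per step, and its small-step estimate requires $k+1$ bounded derivatives of the future value. Li et al. (2026) show that finitely many moments cannot calibrate local endpoints in decentralized SGD. Our results give the worst-case size of the ambiguity as a joint function of order, step size and horizon.

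For one draw, $k$ matching moments give Wasserstein distance $O(1/k)$, and this is sharp (Kong & Valiant, 2017; see Musco et al., 2024, for approximate matching). For $k=2$, the logarithmic coupling follows from Komlós et al. (1975; 1976) and Sakhanenko (1984). These are the cases $n=1$ and $k=2$ of Theorem 3, whose proof uses Sakhanenko's theorem. Götze & Zaitsev (2001) obtain smaller coupling errors for smooth, nearly Gaussian summands. Recent refinements concern computable constants (Ye & Austern, 2025), dimension-free bounds (Fang et al., 2026), and higher-order moment matching in Yurinskii couplings (Cattaneo et al., 2026). We know of no earlier result giving the joint rate $(\log n)/k$.

Several ingredients have precedents. The dyadic organization comes from Komlós et al. Bounding transport by a velocity field obtained through Gaussian integration by parts follows Otto & Villani (2000), Ledoux et al. (2015) and Bonis (2020). Laha & Austern (2026) study transport costs that count only errors above a threshold, as (5) does. Han et al. (2018) use a different form of local moment matching for estimation. The spline facts are classical (de Boor, 2001), and the kernel in Lemma 1 uses the standard repeated-convolution cutoff. Obstructing a coupling by rare runs goes back to Bártfai (1966) and Erdős & Rényi (1970).

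## 5 Conclusion: moment order trades against the logarithm of the horizon

A finite moment summary determines a quadratic SGD trajectory to resolution $\min\{1,\eta\log(2H)/k\}$, and in the worst case no better. It can miss a crossing by a fixed margin at every step size, but only after exponentially many steps in $k/\eta$. These results concern scalar additive noise that is independent across steps. We do not treat vector or state-dependent noise, and we have not optimized the constants.

## Appendix A: Local structure of moment-matched laws

In Appendices A and B we multiply all increments by $k$, so the laws live on $[-k,k]$. Write $\Pi_d$ for the polynomials of degree at most $d$, with $\Pi_{-1}=\{0\}$.

### A.1 Four-point pairs

We regard a divided difference as the signed measure

$$[x_0,\dots,x_d]=\sum_i\frac{\delta_{x_i}}{\prod_{l\ne i}(x_i-x_l)}.$$

It annihilates $\Pi_{d-1}$ and assigns the value 1 to $x^d$.

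For $x_0<x_1<x_2<x_3$, choose $\kappa>0$ so that $\kappa[x_0,x_1,x_2,x_3]=\pi_+-\pi_-$, where $\pi_-$ is a probability law on $\{x_0,x_2\}$ and $\pi_+$ is one on $\{x_1,x_3\}$. These two laws, in either order, form a *four-point pair* of diameter $D=x_3-x_0$. They have a common mean $\bar x$ and a common variance $V$. Let $X$ and $X'$ have the first and second law. We need three facts.

**Variance.** The third central moments of $\pi_-$ and $\pi_+$ are $V(x_0+x_2-2\bar x)$ and $V(x_1+x_3-2\bar x)$. They differ by $\kappa$, so

$$\kappa\le VD\le D^3/4. \tag{6}$$

**Coupling.** Let $d_i=x_i-x_{i-1}$. Move the mass $u=\pi_-(x_0)$ from $x_0$ to $x_1$, the mass $u'=\pi_+(x_3)$ from $x_2$ to $x_3$, and the remaining mass $u''$ from $x_2$ to $x_1$. Equality of means gives $u''d_2=ud_1+u'd_3>0$. The squared cost is therefore $ud_1(d_1+d_2)+u'd_3(d_2+d_3)$, and each term equals $\kappa/D$. We always use this coupling, so

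$$\mathbb E(X'-X)^2=2\kappa/D. \tag{7}$$

**Peano kernel.** Let $M$ be the quadratic B-spline with knots $x_0,\dots,x_3$ and integral one. Its derivative is $3/D$ times a difference of two linear B-splines of integral one. The Peano formula for divided differences gives, for smooth $\varphi$,

$$\mathbb E\varphi(X')-\mathbb E\varphi(X)=\int\varphi'''G,\qquad G=\pm\frac\kappa6M,\qquad \|G\|_1=\frac\kappa6,\qquad\|G'\|_1\le\frac\kappa D. \tag{8}$$

A *trivial pair* is $(\delta_x,\delta_x)$, with $D=\kappa=V=0$.

### A.2 Wide pairs carry little discrepancy

**Lemma 1 (Long gaps).** *Let $k\ge2$, and let $G\in L^1$ be supported in $[-k,k]$ and orthogonal to $\Pi_{k-3}$. Let $\mathcal J$ be a family of subintervals of $[-k,k]$ with disjoint interiors and lengths at least $r>0$. If $G$ agrees on each $J\in\mathcal J$ with some $q_J\in\Pi_2$, then*

$$\sum_{J\in\mathcal J}\int_J|G|\le Ce^{-cr}\|G\|_1.$$

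*Proof.* Put $a=1/30$ and $m=\lfloor ar/(4e)\rfloor$. We may assume $m\ge4$ and $r\le2k$, since otherwise the claim is trivial. Define

$$K(u)=\frac{\sin(2au)}{\pi u}\Big(\frac{\sin(au/m)}{au/m}\Big)^m.$$

Its Fourier transform is $\mathbf 1_{[-2a,2a]}$ convolved with $m$ uniform laws on $[-a/m,a/m]$. Hence $0\le\widehat K\le1$, $\widehat K=1$ near zero, and $\widehat K=0$ outside $[-1/10,1/10]$. In particular, $K*q=q$ for $q\in\Pi_2$. The bound $|K(u)|\le |u|^{-1}e^{-m}(r/(4|u|))^m$ gives

$$\int_{|u|\ge r/4}(4u/r)^2|K(u)|\,du\le e^{-m}. \tag{9}$$

For $|\xi|\le1/10$, orthogonality and Taylor's formula give

$$|\widehat G(\xi)|\le\frac{(k/10)^{k-2}}{(k-2)!}\|G\|_1\le100e^{-k}\|G\|_1.$$

Thus $\sup|K*G|\le Ce^{-k}\|G\|_1$.

For $x$ in the middle half $J^\circ$ of $J$,

$$G(x)=K*G(x)+\int_{|u|\ge r/4}K(u)(q_J-G)(x-u)\,du.$$

By equivalence of norms on $\Pi_2$, we have $|q_J(x-u)|\le C(4u/r)^2|J|^{-1}\int_J|G|$ in this integral, and also $\int_J|G|\le C\int_{J^\circ}|G|$. Integrate over $J^\circ$, sum over $J$, and use (9). The result is at most $C(ke^{-k}+e^{-m})\|G\|_1$, which suffices because $r\le2k$. ∎

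**Lemma 2 (Local decomposition).** *There are absolute constants $R\ge1$ and $\lambda\in(0,1]$ with the following property. Every pair of finitely supported laws $\rho\equiv_k\sigma$ on $[-k,k]$, with $k\ge2$, is a finite mixture of four-point and trivial pairs whose random component satisfies*

$$\mathbb E\big[\kappa e^{2\lambda D}\big]\le C\,\mathbb E\big[V\mathbf 1_{\{D\le R\}}\big]. \tag{10}$$

*Proof.* Represent the common part $\rho\wedge\sigma$ by trivial pairs, and put $\nu=\sigma-\rho$. Consider the signed measures on $\operatorname{supp}\nu$ that annihilate $\Pi_k$ and whose nonzero weights have the signs of $\nu$. They form a pointed polyhedral cone.

By the rank of the Vandermonde matrix, a nonzero element has at least $k+2$ atoms. If it has more, the annihilators on its support form a space of dimension at least two, so it is not extreme. Thus $\nu$ is a sum, without cancellation, of multiples of divided differences on $k+2$ points. Both sides of (10) are linear in the mixture weights, so it suffices to treat one such multiple. Call it $\nu$ again, with nodes $x_0<\dots<x_{k+1}$.

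The divided-difference recursion gives

$$[x_0,\dots,x_{k+1}]=\sum_{i=0}^{k-2}(-1)^{k-i}\alpha_i[x_i,\dots,x_{i+3}],\qquad\alpha_i>0.$$

Every term containing $x_l$ gives it the sign $(-1)^{k+1-l}$, so again there is no cancellation. Hence $(\nu_-,\nu_+)$ is a sum of four-point pairs on consecutive nodes, with weights $w_i>0$.

Let $G=\sum_iw_iG_i$ and $T=\sum_iw_i\kappa_i$. By (8), $\int\varphi\,d\nu=\int\varphi'''G$ and $\|G\|_1\le T$. So $G$ is orthogonal to $\Pi_{k-3}$, and it is quadratic between consecutive nodes.

Let $J_i$ be the longest of the three gaps in $[x_i,x_{i+3}]$, and let $q$ be the polynomial piece of $G$ on $J_i$. The de Boor–Fix formula (de Boor, 2001, Chapter IX) states that the coefficient in $G$ of the normalized B-spline $D_iM_i/3$ is

$$q(x_{i+1})+\tfrac12(x_{i+2}-x_{i+1})q'(x_{i+1}).$$

This coefficient equals $\pm w_i\kappa_i/(2D_i)$. Since $|J_i|\ge D_i/3$, equivalence of norms on $\Pi_2$ gives $w_i\kappa_i\le C\int_{J_i}|G|$. Each gap serves as $J_i$ at most three times, so Lemma 1 yields

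$$\sum_{i:D_i>r}w_i\kappa_i\le Ce^{-cr}T\qquad(r>0).$$

For a small absolute $\lambda$, this implies $\sum_iw_i\kappa_ie^{2\lambda D_i}\le CT$. For a large absolute $R$, together with (6), it implies

$$T\le2\sum_{D_i\le R}w_i\kappa_i\le2R\sum_{D_i\le R}w_iV_i.$$

These two inequalities give (10). ∎

### A.3 A replacement identity

We will split each wide increment into a local part and a slowly varying part. Gaussian integration by parts is available only for the second. The next lemma resamples the first part with small probability, so that replacing $X$ by $X'$ in the second part involves only values that the first part actually takes.

**Lemma 3 (Replacement).** *For a four-point pair, put $p=\kappa/D^3$. There are a law $\omega$ on $[\bar x-D,\bar x+D]$ with mean $\bar x$, and signed kernels $K_1,K_2,K_3$ supported on $[x_0,x_3]$, with the following properties. The total variations of $K_1(u,\cdot)$, $K_2(u,\cdot)$ and $K_3(u,\cdot)$ are at most $CD^2$, $CD^3$ and $CD^3$. Let $U\sim\omega$, $\iota\sim\mathrm{Bernoulli}(p)$ and $(X,X')$ be independent, and set $\widehat X=\iota U+(1-\iota)X$. Then for smooth $\psi(x,y)$,*

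$$\mathbb E\big[\psi(\widehat X,X')-\psi(\widehat X,X)\big]=\mathbb E\Big[\iota\int\big(\psi_{xy}(U,y)K_1(U,dy)+\psi_{xyy}(U,y)K_2(U,dy)+\psi_{yyy}(U,y)K_3(U,dy)\big)\Big].$$

*Proof.* By (6), $p\le1/4$. With oriented integrals,

$$\psi(X,X')-\psi(X,X)=\int_X^{X'}\!\!\int_y^X\psi_{xy}(x,y)\,dx\,dy+\int_X^{X'}\psi_y(y,y)\,dy.$$

By (8) and one integration by parts, the last term has expectation

$$-\int\psi_{xy}(y,y)G'(y)\,dy+\int(\psi_{xyy}+\psi_{yyy})(y,y)G(y)\,dy.$$

Therefore

$$\mathbb E[\psi(X,X')-\psi(X,X)]=\int\psi_{xy}\,d\mu_1+\int(\psi_{xyy}+\psi_{yyy})\,d\mu_2$$

for signed measures $\mu_1,\mu_2$ on $[x_0,x_3]^2$. By (7) and (8), their total variations are at most $2\kappa/D$ and $\kappa/6$.

Choose probability laws $\omega_1,\omega_2$ on $[x_0,x_3]$ such that the $x$-marginals of $|\mu_1|$ and $|\mu_2|$ are at most $(2\kappa/D)\omega_1$ and $(\kappa/6)\omega_2$. Let $\omega$ be the average of $\omega_1$, $\omega_2$ and their reflections about $\bar x$. The two marginals are then at most $8D^2p\omega$ and $D^3p\omega$. Disintegrating $(1-p)\mu_1$ and $(1-p)\mu_2$ with respect to $p\omega$ represents the contribution of $\{\iota=0\}$ in the required form.

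By (8), the contribution of $\{\iota=1\}$ is $\mathbb E[\iota\int\psi_{yyy}(U,y)G(y)\,dy]$. Add $G(y)\,dy$, whose total variation is at most $D^3$, to $K_3$. ∎

## Appendix B: Proof of the coupling bound

We prove (5). The converse part of Theorem 3 is in Appendix D. We use two published theorems.

**Sakhanenko's theorem** (1984; see Zaitsev, 2002, Theorem 1). Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mathbb E|\xi_j|^3e^{|\xi_j|/\tau}\le\tau\mathbb E\xi_j^2$. They can be coupled with independent centered Gaussians of the same variances so that the maximal partial-sum difference $\Delta$ satisfies $\mathbb Ee^{c\Delta/\tau}\le1+(\sum_j\mathbb E\xi_j^2)^{1/2}/\tau$. The hypothesis holds with $\tau=2R$ when $|\xi_j|\le R$.

**Superposition principle** (Ambrosio et al., 2008, Theorem 8.2.1). Let $(\mu_s)_{0\le s\le1}$ be a weakly continuous curve of probability laws on $\mathbb R^n$. Suppose $\partial_s\mu_s+\operatorname{div}(w_s\mu_s)=0$ in distributions, for a Borel field with $\int_0^1\!\int|w_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous curve $(\xi_s)$ with $\xi_s\sim\mu_s$ for every $s$ and $\dot\xi_s=w_s(\xi_s)$ for almost every $s$.

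**Conventions.** For random vectors in $\mathbb R^n$, write $P\approx P'$ if their laws have a coupling with $\mathbb E(\|P-P'\|-CL)_+\le Ce^{-L}$. By gluing couplings, a bounded number of such relations can be chained.

Say that $Y\ge0$ is *of order $L$* if $\mathbb Ee^{cY}\le e^{CL}$. Then $\mathbb P(Y>C'L+x)\le e^{-10L-cx}$ for all $x\ge0$ and a suitable absolute $C'$. Since $L\ge\log(3n)$, a maximum of $O(n)$ such variables is of order $L$. If $\|P-P'\|$ is of order $L$, then $P\approx P'$.

Let $S$ and $S'$ be the two rescaled partial-sum paths. It suffices to show $S\approx S'$, because increasing $L$ by a constant removes the factor in front of $e^{-L}$.

We may assume finite supports. Indeed, by Carathéodory's theorem each law has finitely supported versions matching arbitrarily many of its moments. These converge weakly to it, and the bound passes to a weak limit of couplings on a compact set.

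### Step 1: Make the narrow pairs Gaussian

For each $j$, independently draw a component of the mixture in Lemma 2, and call it the *type* of $j$. Call $j$ *wide* if $D_j>R$ and *narrow* otherwise. Put $v_j=V_j\mathbf 1_{\{D_j\le R\}}\le R^2$ and $e_j(t)=\mathbf 1_{\{t\ge j\}}$. Given the types, $S$ and $S'$ have the laws of $\sum_jX_je_j$ and $\sum_jX_j'e_j$, with independent pairs $(X_j,X_j')$.

Apply Sakhanenko's theorem conditionally on the types. Up to $\approx$, the centered narrow part of either walk can be replaced by a Gaussian walk with increment variances $v_j$.

Split $\{1,\dots,n\}$ into consecutive deterministic blocks, closing a block as soon as its sum of $\mathbb Ev_j$ reaches $80R^2L$. Every block has $\sum\mathbb Ev_j\le CL$. By Chernoff's bound, each block other than the last has $\sum v_j\ge L$ with probability at least $1-e^{-10L}$.

In any block with $\sum v_j<L$, add an independent $N(0,L)$ variable to the final Gaussian increment. For the last block, this perturbation is of order $L$. For all other blocks together, its expected norm is at most $n\sqrt Le^{-10L}\le Ce^{-L}$. So the modification preserves $\approx$. Call the new variances $\tilde v_j$.

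For a block $\beta$, define the ramp

$$r_\beta=\frac{\sum_{j\in\beta}\tilde v_je_j}{\sum_{j\in\beta}\tilde v_j}.$$

Given the types, the Gaussian walk of the block is its total increment times $r_\beta$, plus an independent bridge. The total increment has variance at least $L$, so we can split off an independent $N(0,L)$ summand. Thus

$$S\approx P+\sum_{j\text{ wide}}X_je_j,\qquad S'\approx P+\sum_{j\text{ wide}}X_j'e_j,\qquad P=W+\sqrt L\sum_\beta g_\beta r_\beta. \tag{11}$$

Here $g$ is a standard Gaussian vector independent of everything else. The path $W$ contains the narrow means and the remaining Gaussian terms. Given the types, it is independent of the wide increments.

Append empty blocks, with $r_\beta=0$ and fresh variables $g_\beta$, until the number $N\le2n$ of blocks is a power of two. For a dyadic interval $I$ of blocks, let $|I|$ be its number of blocks, and write $t\in I$ if the time $t$ lies in one of them. Put

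$$r_I=|I|^{-1}\sum_{\beta\in I}r_\beta,\qquad g_I=|I|^{-1/2}\sum_{\beta\in I}g_\beta.$$

If $I$ contains a time, then $r_I$ is zero before $I$, one after $I$, and between zero and one on $I$. By (10),

$$\sum_{j\in I}\mathbb E\big[\kappa_je^{2\lambda D_j}\big]\le CL|I|. \tag{12}$$

### Step 2: Spread each wide increment over a ramp

From now on, sums and products over $j$ include only wide indices. If $D_j^3\le N$, let $I_j$ be the smallest dyadic interval containing $j$ with $|I_j|\ge D_j^3$, and put $b_j=r_{I_j}$. Otherwise let $I_j$ be the full interval and put $b_j=0$. Set $a_j=e_j-b_j$.

In both cases $|a_j(t)|\le\mathbf 1_{\{t\in I_j\}}$ and $D_j^3>|I_j|/2$. The interval $I_j$ depends only on $j$ and its own type. For every $t$, (12) gives

$$\mathbb E\sum_j\kappa_je^{\lambda D_j}\mathbf 1_{\{t\in I_j\}}\le CL\sum_{I\ni t}|I|e^{-\lambda(|I|/2)^{1/3}}\le CL. \tag{13}$$

Given the types, take $\iota_j,U_j,\widehat X_j$ from Lemma 3, independently over $j$. For $s\in[0,1]$, use fresh independent coins to set $Y_j=X_j'$ with probability $s$ and $Y_j=X_j$ otherwise. Define

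$$\Xi_s=P+\sum_j(\widehat X_ja_j+Y_jb_j).$$

The paths $\Xi_0$ and $\Xi_1$ differ from the corresponding approximations in (11) by $\sum_j\zeta_ja_j$, where $\zeta_j=\widehat X_j-X_j$ or $\zeta_j=\widehat X_j-X_j'$. Given the types, the $\zeta_j$ are independent and centered. They satisfy $|\zeta_j|\le2D_j$, and by (7) their variances are at most $6\kappa_j/D_j\le6\kappa_j$. Hence

$$\mathbb E\Big[\exp\Big(\pm\frac\lambda2\sum_j\zeta_ja_j(t)\Big)\,\Big|\,\text{types}\Big]\le\prod_j\big(1+C\kappa_je^{\lambda D_j}\mathbf 1_{\{t\in I_j\}}\big).$$

The factors on the right are independent, so (13) bounds its expectation by $e^{CL}$. Thus $\|\sum_j\zeta_ja_j\|$ is of order $L$, and

$$S\approx\Xi_0,\qquad S'\approx\Xi_1. \tag{14}$$

### Step 3: Find a velocity for the interpolation

Let $F\in C_c^\infty(\mathbb R^n)$. Given the types, the law of each $(\widehat X_j,Y_j)$ is affine in $s$. Differentiate the product law and apply Lemma 3 to each factor:

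$$\frac d{ds}\mathbb EF(\Xi_s)=\mathbb E\sum_j\iota_j\int\Big[K_{1,j}(U_j,dy)\,\partial_{a_j}\partial_{b_j}+K_{2,j}(U_j,dy)\,\partial_{a_j}\partial_{b_j}^2+K_{3,j}(U_j,dy)\,\partial_{b_j}^3\Big]F\big(\Xi_s+(y-Y_j)b_j\big). \tag{15}$$

Only indices with $D_j^3\le N$ contribute. We now use $g$ to remove the shift and all but one derivative from each term.

Fix such a $j$, and write $I=I_j$ and $h=y-Y_j$, so that $|h|\le D_j\le\sqrt{|I|}$. For dyadic $J$, let $u_J=\mathbf 1_J/(\sqrt L|J|)\in\mathbb R^N$, which has Euclidean norm $(L|J|)^{-1/2}$. Translating $g$ by $u_J$ translates $\Xi_s$ by $r_J$. Condition on everything except $g$. For $\varphi\in C_c^\infty(\mathbb R^n)$, Gaussian integration by parts and a change of variables give

$$\mathbb E_g\,\partial_{r_I}\varphi(\Xi_s+hr_I)=\mathbb E_g\big[\varphi(\Xi_s)\,\Lambda\,\langle u_I,g-hu_I\rangle\big], \tag{16}$$

$$\mathbb E_g\,\partial_{r_J}\partial_{r_{J'}}\varphi(\Xi_s+hr_I)=\mathbb E_g\big[\varphi(\Xi_s)\,\Lambda\,\big(\langle u_J,g-hu_I\rangle\langle u_{J'},g-hu_I\rangle-\langle u_J,u_{J'}\rangle\big)\big], \tag{17}$$

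where $\Lambda=\exp(h\langle u_I,g\rangle-h^2|u_I|^2/2)$.

Let $\mathcal T_\beta$ consist of the dyadic intervals containing the block $\beta$, together with their siblings, and put

$$\Gamma^2=\max_\beta\sum_{J\in\mathcal T_\beta}(1+g_J^2).$$

Then $\Lambda\le e^{\Gamma/\sqrt L}$ and $|hu_I|\le1$. Apart from $\Lambda$, the weight in (16) is at most $C\Gamma/\sqrt{L|I|}$ in absolute value. For $|J'|\ge|J|$, the weight in (17), again apart from $\Lambda$, is at most $C(1+g_J^2+g_{J'}^2)/(L|J|)$.

*The first two terms of (15).* Apply (16) and (17) with $\varphi=\partial_{a_j}F$. Since $|I|\ge D_j^3$ and $D_j\ge1$, the resulting coefficient of $\partial_{a_j}F(\Xi_s)$ has absolute value at most

$$C\iota_je^{\Gamma/\sqrt L}\Big(\frac{D_j^2\Gamma}{\sqrt{L|I|}}+\frac{D_j^3\Gamma^2}{L|I|}\Big)\le C\iota_jD_j\,e^{\Gamma/\sqrt L}\Big(1+\frac{\Gamma^2}L\Big).$$

*The third term of (15).* Let $I=J_0\subset J_1\subset\dots\subset J_d$ be the chain of dyadic ancestors, ending at the full interval. Telescoping gives

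$$\partial_{b_j}^3=\partial_{r_{J_d}}^3+\sum_{i<d}\partial_{r_{J_i}-r_{J_{i+1}}}\Big(\partial_{r_{J_i}}^2+\partial_{r_{J_i}}\partial_{r_{J_{i+1}}}+\partial_{r_{J_{i+1}}}^2\Big).$$

Apply (17) to the second-order operators in parentheses, and to two of the three derivatives in $\partial_{r_{J_d}}^3$. The remaining directions satisfy $|r_{J_i}(t)-r_{J_{i+1}}(t)|\le\mathbf 1_{\{t\in J_{i+1}\}}$ and $|r_{J_d}(t)|\le1$.

Collecting terms gives a random vector $\mathcal V_s$, not depending on $F$, such that

$$\frac d{ds}\mathbb EF(\Xi_s)=\mathbb E\langle\mathcal V_s,\nabla F(\Xi_s)\rangle. \tag{18}$$

To bound it, define

$$Q_t=\sum_j\iota_jD_j\mathbf 1_{\{t\in I_j\}},\qquad Q_J=\frac1{|J|}\sum_{j\in J:\ D_j^3\le|J|}\iota_jD_j^3,$$

and let $Q$ be the maximum of all the $Q_t$ and $Q_J$. Write $J^\pm$ for the children of $J$, omitted when $|J|=1$. The preceding estimates give

$$|\mathcal V_s(t)|\le Ce^{\Gamma/\sqrt L}\Big[\Big(1+\frac{\Gamma^2}L\Big)Q_t+\frac1L\sum_{J\ni t}\big(1+g_J^2+g_{J^-}^2+g_{J^+}^2\big)Q_J\Big]\le Ce^{2\Gamma/\sqrt L}Q. \tag{19}$$

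### Step 4: Bound the velocity and integrate it

Recall that $\iota_j$ has conditional mean $\kappa_j/D_j^3\le\kappa_j$. Independence over $j$ and (13) give $\mathbb Ee^{\lambda Q_t}\le e^{CL}$. Each $Q_J$ is a sum of independent variables in $[0,1]$ whose total mean is at most $CL$, by (12). So $Q$ is of order $L$.

The family $\mathcal T_\beta$ has at most two intervals of each size, and at most $CL$ in total. Intervals of sizes $2^l$ and $2^{l'}$ satisfy $0\le\operatorname{Cov}(g_J,g_{J'})\le2^{-|l-l'|/2}$. The covariance matrix of $(g_J)_{J\in\mathcal T_\beta}$ therefore has bounded row sums, and hence bounded operator norm. Diagonalizing it shows that $\Gamma^2$ is of order $L$.

By (19), $\|\mathcal V_s\|\le CL$ outside an event of probability $2e^{-10L}$. The tail bounds for $\Gamma^2$ and $Q$ also give $\mathbb Ee^{4\Gamma/\sqrt L}\le C$ and $\mathbb EQ^2\le CL^2$. Since $\Gamma$ and $Q$ are independent, $\mathbb E\|\mathcal V_s\|^2\le CL^2$. By Cauchy–Schwarz, uniformly in $s$,

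$$\mathbb E(\|\mathcal V_s\|-CL)_+\le CLe^{-5L}\le Ce^{-L}.$$

Let $w_s(x)$ be a jointly Borel version of $\mathbb E[\mathcal V_s\mid\Xi_s=x]$. By (18), the laws of $\Xi_s$ solve the continuity equation with this square-integrable field. They are weakly continuous, being polynomial in $s$. Let $(\xi_s)$ be the curve given by the superposition principle. Two applications of Jensen's inequality give

$$\mathbb E(\|\xi_1-\xi_0\|-CL)_+\le\int_0^1\mathbb E(\|w_s(\Xi_s)\|-CL)_+\,ds\le\int_0^1\mathbb E(\|\mathcal V_s\|-CL)_+\,ds\le Ce^{-L}.$$

So $\Xi_0\approx\Xi_1$. With (14), this proves $S\approx S'$, and hence (5). ∎

## Appendix C: Upper bounds for SGD

**Proof of Proposition 1.** Apply (5) to the increments $\eta_tZ_t/\eta$ and $\eta_tZ_t'/\eta$. Put $E_t=\sum_{j\le t}\eta_j(Z_j-Z_j')$, so that $\|E\|=\eta\Delta$.

Since $f'$ is nondecreasing and 1-Lipschitz, the difference $d_t=\theta_t-\theta_t'$ satisfies $d_t=\alpha_td_{t-1}+E_t-E_{t-1}$ for some random $\alpha_t\in[0,1]$. Equivalently,

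$$d_t-E_t=\alpha_t(d_{t-1}-E_{t-1})-(1-\alpha_t)E_{t-1}.$$

By induction, $|d_t-E_t|\le\|E\|$, so

$$\|\theta-\theta'\|\le2\eta\Delta. \tag{20}$$

Finally, (5) gives $\mathbb E\,k\Delta\le(C+1)L$ and $\mathbb P(k\Delta\ge(C+1)L)\le e^{-L}$. ∎

**Upper bound in Theorem 1.** Take $f(\theta)=\theta^2/2$ and $L=\log(3H)$ in Proposition 1. Also $\Omega_k\le2$, because the iterates (1) stay in $[-1,1]$. ∎

**Proof of Theorem 2(b).** Let $c$ be the reciprocal of the constant in Proposition 1, and take $L=ck\gamma/\eta\ge\log(3H)$. Then $\mathbb P(\|\theta-\theta'\|\ge\gamma)\le e^{-L}$. Outside this event, $\theta\in A$ implies $\theta'\in A^\gamma$. ∎

## Appendix D: Matching constructions

### D.1 Hiding a positive draw

**Lemma 4 (Hidden atom).** *Let $k,r\ge1$ be integers, and let $h\in(0,1]$ be rational with $kh\le r$. There is a finitely supported signed measure $\mu$ on $[-1,1]$, with rational atoms and weights, such that*

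$$\int p\,d\mu=p(h)\quad(p\in\Pi_k),\qquad|\mu|([-1,1])\le e^{20r},\qquad|\mu|\big([-1,1]\setminus[-h,0]\big)\le e^{-r}.$$

*If $h=1$ and $r=k$, then $\mu$ can be supported in $[-1,0]$.*

*Proof.* Interpolate at the nodes $x_i=-ih/d$, $0\le i\le d$, and let $\mu_0$ carry the Lagrange weights for evaluation at $h$. Its total variation is at most

$$\sum_{i=0}^d\frac{(2d)^d}{i!(d-i)!}\le(4e)^d.$$

With $d=k$ the interpolation is exact on $\Pi_k$, which proves the last assertion.

In general take $d=8r$. Let $p\in\Pi_k$ satisfy $|p|\le1$ on $[-1,1]$. Bernstein's growth inequality gives $|p(z)|\le(|z|+\sqrt{1+|z|^2})^k\le e^{k|z|}$ for complex $z$. By Hermite's remainder formula,

$$\Big|p(h)-\int p\,d\mu_0\Big|=\frac1{2\pi}\Big|\oint_{|z|=10h}\frac{p(z)}{z-h}\prod_{i=0}^d\frac{h-x_i}{z-x_i}\,dz\Big|\le\frac{10}9e^{10r}\Big(\frac29\Big)^{8r+1}\le e^{-2r}.$$

Choose a finite rational grid in $[-1,1]$ on which every $p\in\Pi_k$ attains at least half of its supremum norm. By Hahn–Banach, the remainder functional is represented by a signed measure $\mu_1$ on the grid with total variation at most $2e^{-2r}<e^{-r}$. The representing equations are rational, so their rational solutions are dense, and we can keep the strict bound with rational weights. Take $\mu=\mu_0+\mu_1$, noting that $(4e)^{8r}+1\le e^{20r}$. ∎

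Let $B\le e^{20r}$ be the mass of $\mu_+$, so that $\mu_-$ has mass $B-1$. For rational $0<q\le1/B$, define

$$\rho=q\delta_h+q\mu_-+(1-qB)\delta_0,\qquad\sigma=q\mu_++(1-qB)\delta_0. \tag{21}$$

These laws satisfy $\rho\equiv_k\sigma$. Their weights are rational, so they are empirical laws of finite datasets.

Call draws from the first two components of $\rho$ *signal* and *background* draws. A draw from $\sigma$ is positive with probability at most $qe^{-r}$. In the *one-sided version*, where $h=1$, $r=k$ and $\mu$ is supported in $[-1,0]$, it is never positive.

### D.2 Proof of Theorem 2(a)

Under $\rho$, put $N_t=\sum_{s\le t}\eta(1-\eta)^{t-s}\mathbf 1_{\{s\text{ is background}\}}$. Then $\mathbb EN_t\le qB$ and $\theta_t\ge-N_t$.

**Case 1: $\gamma\le\eta/4$.** Choose a rational $h\in[2\gamma/\eta,4\gamma/\eta]$, and set

$$A=\lceil8/\epsilon\rceil,\qquad r=\lceil kh+2\log A\rceil,\qquad q=A/H.$$

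The hypothesis on $H$ ensures $H\ge2A^3B/\eta$, and in particular $qB\le1$.

Under $\sigma$, a positive draw occurs by time $H$ with probability at most $Ae^{-r}\le\epsilon/8$. Under $\rho$, each of the following has probability at most $\epsilon/8$:

- There is no signal. The probability is at most $e^{-A}$.
- Some background draw lies outside $[-h,0]$. The probability is at most $Ae^{-r}$.
- Some signal time $t$ has $N_{t-1}>\eta/2$. By independence and Markov's inequality, the probability is at most $Hq\cdot2qB/\eta\le1/A$.

If none of these occurs, then $\theta_t\ge\eta h-hN_{t-1}\ge\gamma$ at a signal time.

In the other two cases we use the one-sided version, so $\theta_t\le0$ always under $\sigma$.

**Case 2: $\eta/4<\gamma\le1/20$.** Put

$$w=\lfloor1/\eta\rfloor,\qquad m=\lceil6\gamma/\eta\rceil\le10\gamma/\eta\le w,\qquad q=\frac m{200wB}.$$

Consider $M=\lfloor H/w\rfloor$ consecutive windows of length $w$. Call the window following time $iw$ *good* if $N_{iw}\le\gamma$.

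Let $T$ be the number of background draws in these windows. Since $(1-\eta)^w\le e^{-1/2}$, we have $\sum_{i<M}N_{iw}\le3\eta T$. The variable $T$ is binomial with mean at most $M\gamma/(20\eta)$. By Chebyshev's inequality, $T\le M\gamma/(6\eta)$ except with probability $C/M$. In that case at least $M/2$ windows are good.

Call a window *successful* if it contains exactly $m$ signals and no background draw. This happens independently of the past, with probability

$$p_*=\binom wmq^m(1-qB)^{w-m}\ge(200B)^{-m}e^{-m/100}\ge e^{-Ck\gamma/\eta}.$$

Since $(1-\eta)^{w-1}\ge1/e$, a good and successful window ends with $\theta\ge-\gamma+\eta m/e\ge\gamma$. Goodness is decided before the window starts. So the probability of never reaching $\gamma$ is at most $C/M+(1-p_*)^{M/2}$, which is less than $\epsilon$ under the hypothesis on $H$.

**Case 3: $\gamma>1/20$.** Put $q=1/B$ and $m=\lceil2/\eta\rceil\le60\gamma/\eta$. From any state in $[-1,1]$, a run of $m$ signals leads to $\theta\ge1-2e^{-2}>\gamma$. Each of $\lfloor H/m\rfloor$ disjoint windows is such a run, independently, with probability $B^{-m}\ge e^{-Ck\gamma/\eta}$. The hypothesis on $H$ makes the probability of no run less than $\epsilon$.

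**Common support.** Carry out the construction with $\epsilon/2$. Then replace the laws by $(1-\delta)\rho+\delta\sigma$ and $\delta\rho+(1-\delta)\sigma$, for a rational $0<\delta<\epsilon/(2H)$. The moments still match, the supports coincide, and each path probability changes by at most $H\delta$. ∎

### D.3 Lower bounds in Theorems 1 and 3

Let $r=\lfloor(\log H)/40\rfloor$. The identity $\eta Z_t=\theta_t-(1-\eta)\theta_{t-1}$ lets us regard functions of the draws as functions of the path.

**If $r\ge k$,** use the one-sided version of (21) with $q=1/B$. Put $m=\min\{\lfloor r/k\rfloor,\lfloor1/\eta\rfloor\}$. We have

$$\eta\sum_{s=t+1}^{t+m}Z_s=\theta_{t+m}-\theta_t+\eta\sum_{s=t}^{t+m-1}\theta_s.$$

Since $\eta m\le1$, the observable $\Phi=\frac13\max_{0\le t\le H-m}\big(\eta\sum_{s=t+1}^{t+m}Z_s\big)_+$ is 1-Lipschitz. It vanishes under $\sigma$.

Under $\rho$, there are at least $\sqrt H$ disjoint windows of length $m$. Each consists entirely of signals with probability at least $e^{-20km}\ge H^{-1/2}$. Hence

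$$\mathbb E_\rho\Phi\ge(1-e^{-1})\eta m/3\ge c\min\{1,\eta\log(2H)/k\}.$$

**If $1\le r<k$,** use (21) with this $r$, with $h=r/k$, and with $q=1/H\le1/B$. The observable $\Phi=\frac12\min\{\eta h,\max_t(\eta Z_t)_+\}$ is 1-Lipschitz. A signal occurs under $\rho$ with probability at least $1-e^{-1}$. A positive draw occurs under $\sigma$ with probability at most $e^{-1}$. The expectations therefore differ by at least $(1-2/e)\eta h/2\ge c\eta\log(2H)/k$.

**If $r=0$,** then $H<e^{40}$. Apply Lemma 4 with $1$ in place of $r$ and with $h=1/k$, and take $q=1/B$. The expectations of $\Phi=\min\{\eta h,(\theta_1)_+\}$ differ by at least $q\eta h(1-e^{-1})\ge c\eta\log(2H)/k$. This completes the proof of Theorem 1.

For the converse in Theorem 3, take $H=n$ and any $\eta\le\min\{1,k/\log(2n)\}$. Inequality (20) holds under every coupling. For the laws just constructed, it gives

$$2\eta\,\mathbb E\Delta\ge|\mathbb E_\rho\Phi-\mathbb E_\sigma\Phi|\ge c\eta\log(2n)/k.\qquad∎$$
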